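# An Approximate Mercer Theorem for Multi-way Dot-Product Similarities: Semi-definite Tensors, Feature Maps, and Dimension-Free Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise similarity has a feature map exactly when its Gram matrices are semi-definite. We ask what remains of this equivalence for the multi-way similarities that model data as hypergraphs. We consider similarities of even order $m$ on the unit sphere of $\mathbb R^d$ that are polynomials in the inner products, with normalized coefficients and degree at most $D$ in each point. Suppose that all Gram tensors are semi-definite. We prove that, after an $\varepsilon$-perturbation and padding with $r$ copies of a pairwise polynomial kernel, the similarity agrees up to symmetrization with an inner product of features of two tuples. For fixed $m$ and $D$, the number $r$ is polynomial in $1/\varepsilon$ and independent of both $d$ and the number of data points. The general bounds previously available grow like $d^D$. The result comes from a dimension-free Positivstellensatz for tensor networks without loops. We also show two limits. A dimension-free $r$ must be $\Omega(\varepsilon^{-1/4})$ already for $m=4$ and $D=2$. For every even $m\ge4$, exact semi-definiteness on all spheres is undecidable when the degree is part of the input.

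## 1 Introduction

Kernel functions are the usual means of turning real-valued data into a graph. They rest on the Mercer equivalence: a symmetric similarity has semi-definite Gram matrices if and only if it is an inner product of features. The features are what allow a graph cut to be read as weighted kernel $k$-means (Dhillon, Guan, and Kulis 2004). For similarities that depend on inner products, Schoenberg (1942) describes the feature maps in all dimensions at once.

Hypergraph modeling replaces the Gram matrix by a Gram tensor. Saito (2022) proposes to found multi-way similarity on the semi-definiteness of this tensor. His biclique kernel is an inner product of additive features of two half-tuples, and his Theorem 1 states a Mercer equivalence within that family. This leaves the general question open. Does a multi-way similarity with semi-definite Gram tensors come from a feature map on tuples?

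A feature map amounts to a sum of squares, and nonnegative quartic forms need not be sums of squares. Real algebraic geometry offers a remedy, which here means perturbing the similarity slightly and raising its order (Reznick 1995). However, the order it requires grows with the number of data points, or with a power of the dimension. Kernel methods are meant to depend on neither.

This paper removes that dependence for polynomial dot-product similarities on spheres. We make four contributions.

i) For fixed even order and fixed degree, semi-definiteness gives a feature map after an $\varepsilon$-perturbation, at an order polynomial in $1/\varepsilon$ and independent of the dimension (Thm. 1). Uniform limits of the resulting similarities are exactly the continuous dot-product similarities that are semi-definite on all spheres (Cor. 1).

ii) We prove a dimension-free version of Reznick's theorem for homogeneous linear combinations of loopless tensor networks (Thm. 2).

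iii) We show that a power of $1/\varepsilon$ is necessary, already at order four and degree two (Thm. 3).

iv) We show that, with unrestricted degree, exact semi-definiteness on all spheres is undecidable at every even order from four on (Thm. 4).

*The Appendix contains the proofs.*

## 2 Related Work

This section reviews multi-way kernels and dimension-free certificates of positivity.

Multi-point kernels for spectral clustering appear in Ghoshdastidar et al. (2014) and Saito (2022). Like the latter, we use the tensor semi-definiteness of Qi (2005), which is NP-hard to test for a single tensor (Hillar and Lim 2013). Bilyk et al. (2021) study a different notion, in which every two-variable slice is a kernel.

Reznick (1995) bounds the power of the norm that turns a positive form into a sum of squares. Fang and Fawzi (2021) improve the dependence on the positivity margin. Both bounds are linear in the number of variables, which for us is of order $d^D$.

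The closest dimension-free results concern permutation symmetry. Lovász and Szegedy (2012) prove an approximate Positivstellensatz for graph densities. Levin and Chandrasekaran (2025) bound any-dimensional polynomial problems by finite-dimensional ones. Debus and Schabert (2026a) prove any-dimensional Positivstellensätze for symmetric functions. For tensor networks, Szegedy (2007) characterizes the finite-dimensional models by reflection positivity, and Regts and Schrijver (2016) prove a compactness theorem. We know of no earlier dimension-free degree bound for networks of tensors of arbitrary order.

Such a bound is not a formal consequence of symmetry. For normalized traces of matrices of bounded operator norm, the analogous approximate Positivstellensatz is equivalent to Connes' embedding conjecture (Klep and Schweighofer 2008), which is false (Ji et al. 2020).

Our proof borrows random projection from Johnson and Lindenstrauss (1984), the sampling viewpoint from graph limits, and pseudo-expectations from Barak et al. (2012). The new step is a polynomial truncation of the random projection, carried out one tensor leg at a time. The lower bound uses the knapsack functional of Grigoriev (2001). Reductions from Hilbert's tenth problem to dimension-free inequalities appear in Hatami and Norine (2011) and Debus and Schabert (2026b). Ours keeps the form quartic.

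## 3 Tensors and Multi-way Similarities

This section fixes the notation. We write $|\cdot|$ for Euclidean, Frobenius and Hilbert norms, and $\operatorname{Sym}$ for the average over permutations of arguments or indices.

A *dot-product similarity* of order $m$ is a function
$$\kappa(x_1,\dots,x_m)=f\big((\langle x_i,x_j\rangle)_{i<j}\big)$$
of unit vectors. One formula defines it on every sphere $\mathbb S^{d-1}$. It models data as the $m$-uniform hypergraph with weights $\operatorname{Sym}\kappa$.

For a finitely supported signed measure $\mu=\sum_iw_i\delta_{x_i}$, put
$$\kappa[\mu]:=\sum_{i_1,\dots,i_m}\kappa(x_{i_1},\dots,x_{i_m})\,w_{i_1}\cdots w_{i_m}.$$
We call $\kappa$ *semi-definite* on $\mathbb S^{d-1}$ if $\kappa[\mu]\ge0$ for every such $\mu$ on that sphere. In other words, all its Gram tensors are semi-definite.

A *tuple kernel* of order $2q$ is a function
$$H(x_1,\dots,x_q,y_1,\dots,y_q)=\langle\Phi(x_1,\dots,x_q),\Phi(y_1,\dots,y_q)\rangle,$$
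where $\Phi$ is a symmetric map into a Hilbert space. The biclique kernel is the case $\Phi=\sum_i\psi(x_i)$. We call a similarity $\kappa$ of order $2q$ *Mercer* on $\mathbb S^{d-1}$ if $\operatorname{Sym}\kappa=\operatorname{Sym}H$ there for some tuple kernel $H$. Thus $\kappa$ and $H$ define the same undirected hypergraphs. By polarization, this is equivalent to
$$\kappa[\mu]=\Big|\int\Phi\,d\mu^{\otimes q}\Big|^2\quad\text{for all }\mu. \tag{1}$$

A *polynomial similarity of degree at most $D$* has the form
$$\kappa=\sum_Ga_G\prod_{ij\in E(G)}\langle x_i,x_j\rangle,$$
where $G$ ranges over loopless multigraphs on $\{1,\dots,m\}$ of maximum degree at most $D$. It is *normalized* if $\sum_G|a_G|\le1$.

Our base kernel is $b(x,y):=\sum_{k=0}^D\langle x,y\rangle^k$. We write $\otimes$ for the product of similarities in disjoint sets of arguments. For even $m$, the *padded similarity* is
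$$\kappa_{\varepsilon,r}:=\big(\kappa+\varepsilon b^{\otimes m/2}\big)\otimes b^{\otimes r}.$$
It has order $m+2r$ and satisfies $\kappa_{\varepsilon,r}[\mu]=(\kappa[\mu]+\varepsilon b[\mu]^{m/2})\,b[\mu]^r$.

## 4 Feature Maps for Semi-definite Similarities

This section states the main result. Throughout,
$$c:=(m+D+2)2^D.$$

**Theorem 1.** *Let $m\ge2$ be even and $D\ge1$. There is $C=C(m,D)$ with the following property. Let $\kappa$ be a normalized polynomial similarity of order $m$ and degree at most $D$ that is semi-definite on $\mathbb S^{d-1}$. Let $0<\varepsilon\le1$, and let $r\ge C\varepsilon^{-c}$ be an integer.*

*(a) The similarity $\kappa_{\varepsilon,r}$ is Mercer on $\mathbb S^{d-1}$.*

*(b) If $d\ge C\varepsilon^{-2}$, there is a single polynomial similarity $H$ that is a tuple kernel on every sphere and satisfies $\operatorname{Sym}H=\operatorname{Sym}\kappa_{\varepsilon,r}$.*

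The converse of (a) is immediate. Suppose that for every $\varepsilon>0$ some $\kappa_{\varepsilon,r}$ is Mercer. Then $\kappa[\mu]\ge0$ whenever $b[\mu]>0$. If $b[\mu]=0$, all moments of $\mu$ up to degree $D$ vanish, so $\kappa[\mu]=0$. Hence Thm. 1 characterizes semi-definiteness by feature maps. Part (b) adds that a test in one dimension yields a feature map for all dimensions.

Without the rate, the characterization extends to continuous $f$.

**Corollary 1.** *A continuous dot-product similarity of even order is semi-definite on all spheres if and only if it is a uniform limit of polynomial similarities $\kappa'$ with the following property: for some $r$ and some $D\ge\deg\kappa'$, the similarity $\kappa'\otimes b^{\otimes r}$ is Mercer on all spheres.*

## 5 Tensor Networks and Gaussian Sketches

This section states the algebraic theorem behind Thm. 1 and describes its proof.

Let $T=(T_1,\dots,T_J)$ be a tuple of tensors $T_a\in(\mathbb R^d)^{\otimes k_a}$ with $0\le k_a\le D$, and put $|T|^2=\sum_a|T_a|^2$. The tensors need not be symmetric.

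A *network* $G$ has $m$ vertices, each carrying one of the tensors. Its edges pair up all the legs, and no edge joins two legs of the same vertex. Contracting along the edges gives a form $t_G(T)$ of degree $m$, defined in every dimension. A *network polynomial* is a sum $F=\sum_Ga_Gt_G$, and it is *normalized* if $\sum_G|a_G|\le1$.

A network can be evaluated by absorbing one vertex at a time, and each step is a matrix product. Hence, for arbitrary tensors $T_v$ at the vertices,
$$|t_G|\le\prod_v|T_v|. \tag{2}$$
A tensor is *diagonal-free* if its entries with a repeated index vanish.

**Theorem 2.** *Let $m\ge2$ be even and $D,J\ge1$. There is $C=C(m,D,J)$ with the following property. Let $F$ be a normalized network polynomial of degree $m$ that is nonnegative on all diagonal-free tuples in one dimension $n\ge mD$. Then, in every dimension $d$ and for every integer $r\ge Cn^c$,*
$$\Big(F(T)+\frac Cn|T|^m\Big)|T|^{2r}$$
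*is a sum of squares of polynomials.*

The proof starts from a Gaussian sketch. Draw independent standard Gaussian vectors $g_1,\dots,g_n\in\mathbb R^d$. Replace each tensor $T_a$ of order $k$ by the $n$-dimensional tensor with entries $n^{-k/2}T_a(g_{i_1},\dots,g_{i_k})$ at distinct indices. In expectation this changes each network by $O(|T|^m/n)$. One would like to apply Reznick's theorem in dimension $n$ and average the certificate.

The obstacle is that the certificate has high degree, while the $L^p$ norm of an entry can grow like $p^{k/2}$. The average is then dominated by atypical sketches. We cannot clip the entries, because the certificate must remain polynomial in $T$.

We therefore insert the Gaussian vectors one at a time. A bounded tensor contracted with one Gaussian vector has sub-Gaussian norm. Such tails are light enough for a Taylor polynomial of the sine to act as a clipping function up to any prescribed moment. We clip, insert the next vector, and repeat.

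## 6 Limits of Feature Map Representations

This section shows that the padding and the approximation in Thm. 1 reflect real obstructions.

**Theorem 3.** *Let $m=4$ and $D=2$. For every integer $k\ge2$ there is a normalized polynomial similarity $\kappa$ that is semi-definite on all spheres and has the following property. If $0\le\varepsilon\le(8k)^{-4}$ and $r\le k-2$, then $\kappa_{\varepsilon,r}$ fails to be Mercer on some sphere.*

In particular, semi-definiteness alone does not give a feature map. For $m=4$ and $D=2$, the least padding that works in all dimensions lies between two positive powers of $1/\varepsilon$.

For $m=2$, Schoenberg's theorem gives an exact test: all coefficients must be nonnegative. No exact test exists at higher even orders.

**Theorem 4.** *Fix an even $m\ge4$. No algorithm decides whether a given polynomial similarity of order $m$, with rational coefficients and arbitrary degree, is semi-definite on all spheres.*

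A failure of semi-definiteness can always be found by searching over rational points and weights. Thm. 4 therefore rules out every sound and complete system of finite, algorithmically checkable certificates for semi-definiteness.

## 7 Conclusion

For polynomial dot-product similarities on spheres, semi-definite Gram tensors and feature maps are equivalent up to a perturbation and a dimension-free increase of order. This extends the foundation proposed for the biclique kernel to a general class of multi-way similarities.

Odd orders are covered indirectly. The bound $|\kappa[\mu]|\le\lambda b[\mu]^{m/2}$ says that $\lambda^2b^{\otimes m}-\kappa\otimes\kappa$ is semi-definite, and Thm. 1 applies to this similarity after normalization.

The main limitation is the exponent $c$, which is far above the lower bound $1/4$. The theorem is structural and does not give a practical clustering algorithm. It would be interesting to know whether the exponent can be made independent of $D$.

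# Appendix

## A Proof of Theorem 2

We abbreviate "sum of squares" to SOS. In this section $C$ denotes constants that depend only on $m,D,J$. We use two classical results.

**(R)** (Reznick 1995.) Let $p$ be a form of even degree $m$ in $\nu$ variables, with $0<\alpha\le p\le\beta$ on the unit sphere. Then $|x|^{2\rho}p(x)$ is SOS for every integer $\rho\ge m^2\nu\beta/\alpha$.

**(H)** (Hurwitz 1891.) For even $p$, the form $(x_1^p+\dots+x_p^p)/p-x_1\cdots x_p$ is SOS.

### A.1 Pseudo-expectations

Fix $d$ and put $2N=m+2r$. The SOS forms of degree $2N$ in $T$ make up a closed convex cone, with $|T|^{2N}$ in its interior. By separation, it suffices to prove
$$\Lambda(F|T|^{2r})\ge-C/n$$
for every linear functional $\Lambda$ on forms of degree $2N$ that is nonnegative on squares and has $\Lambda(|T|^{2N})=1$.

For a form $f$ of degree $j\le2N$, put $\tilde\Lambda f=\Lambda(f|T|^{2N-j})$ if $j$ is even, and $\tilde\Lambda f=0$ if $j$ is odd. Extend $\tilde\Lambda$ linearly. It is nonnegative on squares, as one sees by homogenizing the even and odd parts of a polynomial separately.

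Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^d$. For a polynomial $f(T,g)$, let $\deg f$ denote its degree in $T$. When $\deg f\le 2N$, define
$$\mathcal Ef:=\tilde\Lambda(\mathbb E_gf).$$
The Gaussian average of a square is SOS. Hence $\mathcal E$ is nonnegative on every SOS of degree at most $2N$. Our goal is now
$$\mathcal EF(T)\ge-C/n. \tag{3}$$

For an array $Y$ of polynomials and an even $p$ with $p\deg Y\le2N$, put $\|Y\|_p=(\mathcal E|Y|^p)^{1/p}$. Since $|T|^p-|T_a|^p$ is SOS, we have $\|T_a\|_p\le1$.

**Lemma 1.** *Let $p$ be even. The following hold whenever all the expressions are defined.*

*(i) If $\psi$ is an even polynomial that is nonnegative on $\mathbb R$, then $\mathcal E\psi(|Y|)\ge0$.*

*(ii) For scalar polynomials, $|\mathcal E(X_1\cdots X_p)|\le\prod_i\|X_i\|_p$. On scalars, $\|\cdot\|_p$ satisfies the triangle inequality and is nondecreasing in $p$.*

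*(iii) If the matrix $Y$ does not involve $g_i$, then $\|Yg_i\|_p\le\sqrt p\,\|Y\|_p$.*

*Proof.* (i) Write $\psi$ as a sum of squares and take the even part. This gives $\psi(s)=\sum_l\big(e_l(s^2)^2+s^2o_l(s^2)^2\big)$ for some polynomials $e_l,o_l$. Substituting $s^2=|Y|^2$ gives an SOS.

(ii) Apply (H) to $\pm X_i/(\|X_i\|_p+\delta)$ and let $\delta\downarrow0$. The triangle inequality follows by expanding $(X+X')^p$. Monotonicity follows by setting some factors equal to $1$.

(iii) Let $p=2q$. By Wick's formula, $\mathbb E_{g_i}|Yg_i|^p$ is a sum of $(p-1)!!\le p^q$ terms. Each term is a product of traces $\operatorname{tr}\big((Y^\top Y)^j\big)$ whose exponents sum to $q$. It therefore equals $\langle Y^{\otimes q},\pi Y^{\otimes q}\rangle$, where $\pi$ permutes the $q$ column indices. The claim follows because
$$|Y|^p-\langle Y^{\otimes q},\pi Y^{\otimes q}\rangle=\tfrac12\,|Y^{\otimes q}-\pi Y^{\otimes q}|^2$$
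is SOS. ∎

### A.2 Polynomial Truncation

**Lemma 2.** *Let $P\ge\max(2m,n)$ be even, and suppose that $2N\ge(128P)^{2^D}$. Let $T_a$ have order $k$, and put $X=T_a(g_1,\dots,g_k)$. There is a polynomial $\hat X$ in $T_a,g_1,\dots,g_k$ with $P\deg\hat X\le2N$ and*
$$\|\hat X\|_P\le2n,\qquad\|\hat X\|_{2m}\le C,\qquad\|\hat X-X\|_m\le C/n.$$

The point is that the first bound does not grow with $P$.

*Proof.* Put $P_k=P$. For $j=k,\dots,1$, put $L_j=128P_j$ and $P_{j-1}=P_jL_j$. Then $128P_0=(128P)^{2^k}$, so $P_0\le2N$.

For even $L$, let $\sin_L$ be the Taylor polynomial of the sine of degree $L-1$. It satisfies $|\sin_Ls-\sin s|\le s^L/L!$. Hence, for all real $s$,
$$|\sin_Ls|\le\min(1,|s|)+\frac{s^L}{L!},\qquad|\sin_Ls-s|\le s^2+\frac{s^L}{L!}. \tag{4}$$

Start from $Y_0=T_a$. For $j=1,\dots,k$, let $Z_j$ be $Y_{j-1}$ with its first leg contracted with $g_j$, and put
$$s_j=\frac{|Z_j|}n,\qquad Y_j=\frac{\sin_{L_j}s_j}{s_j}\,Z_j,\qquad\tau_j=\frac{s_j^{L_j}}{L_j!}.$$
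Only even powers of $s_j$ occur, so $Y_j$ and $\tau_j$ are polynomials. Both have degree at most $L_j\deg Y_{j-1}$. By induction, $P_j\deg Y_j$ and $P_j\deg\tau_j$ are at most $P_0$, so all the norms below are defined. We take $\hat X=Y_k$.

We show by induction that $\|Y_j\|_{P_j}\le2n$. This is clear for $j=0$. If it holds for $j-1$, then Lemma 1(iii) gives $\|Z_j\|_{P_jL_j}\le2n\sqrt{P_jL_j}$. Since $L!\ge(L/e)^L$,
$$\|\tau_j\|_{P_j}\le\Big(\frac{2e\sqrt{P_jL_j}}{L_j}\Big)^{L_j}=\Big(\frac{2e}{\sqrt{128}}\Big)^{L_j}\le2^{-L_j}\le n^{-2}.$$
The same bound holds for the lower norms of $\tau_j$.

Raise the bounds in (4) to an even power $p$, using each branch of the minimum separately, and apply $(\alpha+\beta)^p\le2^{p-1}(\alpha^p+\beta^p)$. The results are inequalities between even polynomials in $s$. Moreover,
$$|Y_j|^2=n^2(\sin_{L_j}s_j)^2,\qquad|Y_j-Z_j|^2=n^2(\sin_{L_j}s_j-s_j)^2.$$
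Lemma 1(i) therefore gives
$$\|Y_j\|_{P_j}\le2n,\qquad\|Y_j\|_{2m}\le2\max(\|Z_j\|_{2m},1),\qquad\|Y_j-Z_j\|_m\le\frac2n\max(\|Z_j\|_{2m}^2,1).$$

The first inequality completes the induction. The second, together with $\|Z_j\|_{2m}\le\sqrt{2m}\,\|Y_{j-1}\|_{2m}$, bounds all the $2m$-norms by $C$. The third then gives $\|Y_j-Z_j\|_m\le C/n$. Finally,
$$\hat X-X=\sum_{j=1}^k(Y_j-Z_j)(g_{j+1},\dots,g_k).$$
Parts (ii) and (iii) of Lemma 1 give $\|\hat X-X\|_m\le C/n$. ∎

### A.3 Proof of Thm. 2

**A certificate in dimension $n$.** Let $S$ range over diagonal-free tuples in dimension $n$. They form a Euclidean space of dimension at most $Jn^D$. Put $B=8Jn^2$ and $\delta=B^{-m/2}/n$. By the hypothesis and (2), the form
$$F(S)+\delta(|S|^2+z^2)^{m/2}$$
lies between $\delta$ and $2$ on the unit sphere in the variables $(S,z)$. Apply (R) with an even $\rho\le Cn^{m+D+1}$, and set $z=\sqrt B$. Writing
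$$u=|S|^2/B,\qquad h=F(S)+\tfrac1n(1+u)^{m/2},$$
we find that $(1+u)^\rho h$ is SOS.

Choose an odd $\ell\le Cn$ with $2^\ell\ge n\rho$. Then $1+u$ divides $1+u^\ell$. Since $\rho$ is even,
$$(1+u^\ell)^\rho h\quad\text{is SOS}. \tag{5}$$

Choose an even $P\ge\max(4\ell\rho,2m,n)$ with $P\le Cn^{m+D+2}$. For a sufficiently large constant in the assumption $r\ge Cn^c$, we have $2N\ge(128P)^{2^D}$. Thus Lemma 2 applies.

**The sketch.** For each tensor $T_a$, of order $k$, substitute
$$S_a[i_1,\dots,i_k]=n^{-k/2}\,\hat X(T_a;g_{i_1},\dots,g_{i_k})$$
at distinct indices, and $0$ elsewhere. Every polynomial used below has degree at most $P$ in these entries, and hence degree at most $2N$ in $T$.

Consider a network $G$ with edge set $E$. Its tensors have $2|E|$ legs in total. So $t_G(S)$ is the average, over all labelings $E\to\{1,\dots,n\}$, of a product of $m$ factors. Each factor is a copy of some $\hat X$, or zero. By Lemmas 1(ii) and 2, the value of $\mathcal E$ on each such product is at most $C$ in absolute value. The same argument with $2m$ factors gives $\|F(S)\|_2\le C$.

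Now take an injective labeling. Replace the factors $\hat X$ by the corresponding $X$, one at a time. Since $\|X\|_m\le C$, this changes the value of $\mathcal E$ by at most $C/n$. In the new product, the Gaussian vector of each edge occurs linearly in exactly two factors. As $\mathbb E\,g_ig_i^\top=I$, the Gaussian average of this product is exactly $t_G(T)$.

Injective labelings exist because $n\ge mD$. In particular, $|\mathcal Et_G(T)|\le C$. The fraction of labelings that are not injective is at most $|E|^2/n$. Summing over $G$, we obtain
$$|\mathcal EF(S)-\mathcal EF(T)|\le C/n. \tag{6}$$

**Applying the certificate.** The polynomial $|S|^2$ is a nonnegative combination of squares $\hat X^2$, with total weight at most $J$. Lemma 1(ii) and the bound $\|\hat X\|_P\le2n$ give
$$0\le\mathcal Eu^j\le(4Jn^2/B)^j=2^{-j}\qquad(2j\le P).$$
In particular, $\|h\|_2\le C$, and $\|u^{\ell j}\|_2\le2^{-\ell j}$ for $j\le\rho$. By (5) and Lemma 1(ii) with $p=2$,
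$$0\le\mathcal Eh+\sum_{j=1}^\rho\binom\rho j\mathcal E(u^{\ell j}h)\le\mathcal Eh+C\big((1+2^{-\ell})^\rho-1\big)\le\mathcal Eh+\frac Cn.$$
Since $\mathcal E(1+u)^{m/2}\le C$, this yields $\mathcal EF(S)\ge-C/n$. Together with (6), it proves (3). ∎

## B Proof of Theorem 1

Here constants depend only on $m$ and $D$. Define the moment tensors
$$T_k(\mu)=\int x^{\otimes k}\,d\mu(x),\qquad0\le k\le D.$$
Then $b[\mu]=|T(\mu)|^2$ and $\kappa[\mu]=F_\kappa(T(\mu))$. The network polynomial $F_\kappa$ is obtained by placing $\operatorname{Sym}T_{\deg v}$ at each vertex $v$ of each multigraph in $\kappa$. It is normalized when $\kappa$ is. Conversely, every network polynomial in symmetric tensors $T_0,\dots,T_D$ arises in this way from a polynomial similarity.

### B.1 Realizing Tensors as Moments

**Lemma 3.** *Let $S=(S_0,\dots,S_D)$ consist of symmetric tensors, with $S_k$ of order $k$.*

*(i) If $S$ is diagonal-free in dimension $d$, there is a signed measure $\mu_S$ on $\mathbb S^{d-1}$, linear in $S$, with $|T(\mu_S)-S|\le Cd^{-1/2}|S|$.*

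*(ii) For arbitrary $S$ in dimension $n$, there are signed measures $\mu_{S,M}$ on $\mathbb S^{nM-1}$, linear in $S$, such that $F(T(\mu_{S,M}))\to F(S)$ as $M\to\infty$ for every network polynomial $F$.*

*Proof.* (i) For a set $I$ of at most $D$ indices, let $S_I$ be the entry of $S_{|I|}$ at any ordering of $I$. For $\xi\in\{\pm1\}^d$, give the point $\xi/\sqrt d$ the weight
$$2^{-d}\sum_Id^{|I|/2}S_I\prod_{i\in I}\xi_i.$$

Given $(i_1,\dots,i_k)$, let $I$ be the set of indices that occur an odd number of times, and write $|I|=k-2j$. The corresponding entry of $T_k(\mu_S)$ is $d^{-j}S_I$. For distinct indices we have $j=0$, and the entry agrees with $S_k$. For $j\ge1$, at most $k!\,d^j$ tuples give the same $I$. Their total contribution to the squared error is at most $C|S|^2/d$.

(ii) Apply the isometry $e_i\mapsto M^{-1/2}\sum_{l=1}^Me_{(i,l)}$ to every leg. This preserves all network values. The entries with a repeated index now have total squared norm at most $D^2|S|^2/M$. Delete them, and apply (i) and (2). ∎

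### B.2 Proof of Thm. 1

Put $2q=m+2r$. For a form $p$ of degree $q$, we have $p(T(\mu))=\int\Phi\,d\mu^{\otimes q}$, where $\Phi$ is symmetric and is a polynomial of degree at most $D$ in each point. By (1), part (a) therefore follows once we show that
$$(F_\kappa+\varepsilon|T|^m)|T|^{2r} \tag{7}$$
is SOS on the linear space of moment tuples.

**Large dimension.** Suppose that $n\ge mD$ and $d\ge n^2$. Let $S$ be diagonal-free in dimension $n$, and apply Lemma 3(i) to $\operatorname{Sym}S$, embedded in dimension $d$. Semi-definiteness and (2) give
$$F_\kappa(S)+\frac Cn|S|^m\ge0.$$
The left side is a network polynomial whose coefficient sum is bounded by a constant. Normalize it and apply Thm. 2. We obtain a constant $C_1\ge mD$ such that $(F_\kappa+\frac{C_1}n|T|^m)|T|^{2r}$ is SOS in every dimension for $r\ge C_1n^c$.

Take $n=\lceil C_1/\varepsilon\rceil$. If $d\ge n^2$, then (7) is SOS in every dimension for $r\ge C\varepsilon^{-c}$.

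**Small dimension.** If $d<n^2$, the space of moment tuples has dimension at most $(d+1)^D\le C\varepsilon^{-2D}$. On its unit sphere, $F_\kappa+\varepsilon|T|^m$ lies between $\varepsilon$ and $2$. By (R), the form (7) is SOS on this space for $r\ge C\varepsilon^{-2D-1}$. Since $2D+1\le c$, part (a) follows.

**One kernel for all dimensions.** Assume $d\ge n^2$. Let $V$ be the finite-dimensional space of polynomial similarities of order $2q$ and degree at most $D$ that are symmetric within each half and under exchange of the halves. For $d'\ge2q$, an element of $V$ is determined by its values on $\mathbb S^{d'-1}$. Let $\mathcal C_{d'}$ consist of those $H\in V$ that are positive semi-definite kernels on $q$-tuples from $\mathbb S^{d'-1}$ and satisfy $\operatorname{Sym}H=\operatorname{Sym}\kappa_{\varepsilon,r}$. These sets are closed and decrease with $d'$.

Each $\mathcal C_{d'}$ is nonempty. Indeed, take the tuple kernel given by (7) in dimension $d'$ and average it over $O(d')$. By the first fundamental theorem for the orthogonal group, the average is a polynomial in the inner products, of degree at most $D$ in each point.

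Each $\mathcal C_{d'}$ is also bounded. Otherwise, rescaling an unbounded sequence gives a nonzero positive semi-definite $H_0\in V$ with $\operatorname{Sym}H_0=0$. Its canonical feature map $\Phi$ is symmetric and satisfies $\int\Phi\,d\mu^{\otimes q}=0$ for all $\mu$. Polarization gives $\Phi=0$, a contradiction.

By compactness, the sets $\mathcal C_{d'}$ have a common element. This proves (b). ∎

## C Proof of Corollary 1

Each $\kappa'$ in the statement is semi-definite, by the argument following Thm. 1. So is any uniform limit of such similarities.

For the converse, it suffices to approximate $\kappa$ uniformly by polynomial similarities that are semi-definite on all spheres. Indeed, we can then apply Thm. 1 to a normalized multiple of each approximant, and the perturbation is uniformly small because $|b|\le D+1$.

Let $\Gamma$ be an $n\times d$ matrix of independent standard Gaussians. For a unit vector $x$, the vector $\Gamma x$ is standard Gaussian in $\mathbb R^n$. By Chebyshev's inequality, the Gram matrix of the vectors $\Gamma x_i/|\Gamma x_i|$ converges in probability to that of the $x_i$ as $n\to\infty$. The convergence is uniform in $d$ and in the points.

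Partition $\mathbb S^{n-1}$ into finitely many small Borel cells, with representatives $y_a$. Let $p_a(z)$ be the indicator that $z/|z|$ lies in cell $a$. By uniform continuity,
$$\mathbb E_\Gamma\sum_{a_1,\dots,a_m}\kappa(y_{a_1},\dots,y_{a_m})\prod_{i=1}^mp_{a_i}(\Gamma x_i) \tag{8}$$
is uniformly close to $\kappa$ when $n$ is large and the cells are small.

Now replace each $p_a$ by a polynomial that is close to it in $L^m$ of the Gaussian measure. By Hölder's inequality, (8) changes by a uniformly small amount. By Wick's formula, it becomes a polynomial similarity. Its value at $\mu$ is the expectation of $\kappa[\sum_aw_a\delta_{y_a}]$ with $w_a=\int p_a(\Gamma x)\,d\mu(x)$. This is nonnegative. ∎

## D Proof of Theorem 3

We first record a rounding inequality. For a symmetric matrix $A$ and a real $\sigma\ne0$, there is an integer $j\ge0$ with
$$\big||A|-|\sigma|\sqrt j\,\big|\le\frac{2\,|A^2-\sigma A|}{|\sigma|}. \tag{9}$$
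To see this, round each eigenvalue $\lambda$ to the nearer of $0$ and $\sigma$. The rounding error is at most $2|\lambda(\lambda-\sigma)|/|\sigma|$, and the triangle inequality gives (9).

Write $\sigma=T_0$ and $A=T_2$, and define
$$F=16(k+1)|A^2-\sigma A|^2+\big(|A|^2-(k+\tfrac12)\sigma^2\big)^2-\frac{\sigma^4}{16}.$$
This is a network polynomial with coefficient sum at most $60k^2$. Let $\kappa$ be the similarity corresponding to $F/(60k^2)$.

**Semi-definiteness.** We show that $F\ge0$ for symmetric $A$. This is clear if $\sigma=0$, so assume $\sigma=1$ by homogeneity. If $\big||A|^2-k-\frac12\big|\ge\frac14$, the second term is at least $1/16$. Otherwise, $|A|$ is at distance at least $1/(8\sqrt{k+1})$ from every $\sqrt j$. By (9), the first term is then at least $1/16$.

**No short certificate.** Suppose that $\kappa_{\varepsilon,r}$ is Mercer on every sphere. By (1), the forms $S\mapsto\kappa_{\varepsilon,r}[\mu_{S,M}]$ from Lemma 3(ii) are SOS. The SOS cone is closed, so their limit
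$$\Big(\frac{F(S)}{60k^2}+\varepsilon|S|^4\Big)|S|^{2r}$$
is SOS. Set $S_0=1$, $S_1=0$ and $S_2=\operatorname{diag}(z_1,\dots,z_{2k+1})$. We obtain an SOS in $z$ of degree at most $2r+4\le2k$.

Grigoriev (2001) constructs a linear functional on polynomials of degree at most $2k$ in these variables with the following properties. It sends $1$ to $1$, it is nonnegative on squares, and it vanishes on multiples of $z_i^2-z_i$ and of $\sum_iz_i-k-\frac12$. Its value on our polynomial is
$$\Big(-\frac1{960k^2}+\varepsilon(k+\tfrac32)^2\Big)(k+\tfrac32)^r.$$
This is negative, because $(k+\frac32)^2\le4k^2$ and $\varepsilon\le1/(4096k^4)$. We have a contradiction. ∎

## E Proof of Theorem 4

No algorithm decides whether a nonconstant integer polynomial $p(n_1,\dots,n_t)$ has a zero in nonnegative integers (Matiyasevich 1970). Given $p$, we construct a rational quartic network polynomial $F$ that is nonnegative on all symmetric tuples exactly when $p$ has no such zero. By Lemma 3(ii), this nonnegativity is equivalent to semi-definiteness of the corresponding similarity on all spheres. For $m>4$, multiply $F$ by $|T|^{m-4}$.

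**Construction.** Let $p$ have degree $\delta$, and let $\tilde p(y_0,\dots,y_t)=\sum_{|\alpha|=\delta}p_\alpha y^\alpha$ be its homogenization. For symmetric tensors $T_k$ of order $k$, put
$$N_k=|T_k|^2,\qquad y_i=N_{2i}\quad(0\le i\le t),\qquad w=y_0+\dots+y_t,\qquad v_{e_i}=y_i.$$

For each exponent vector $\alpha$ with $2\le|\alpha|\le\delta+1$, choose $i$ with $\alpha_i>0$. Reserve four orders $j,\dots,j+3$ that exceed $2t$ and are used for no other $\alpha$. Put $v_\alpha=N_j$, and impose the constraints
$$N_{j+3}=\tbinom{2j+3}jw,\qquad N_{j+1}=v_{\alpha-e_i},\qquad N_{j+2}=\tbinom{2j+3}{j+1}y_i,$$
$$\operatorname{Sym}(T_j\otimes T_{j+3})=\operatorname{Sym}(T_{j+1}\otimes T_{j+2}).$$
Require also that every contraction of $T_j$ with $T_{j+3}$ along at least one leg vanishes, and likewise for $T_{j+1}$ and $T_{j+2}$.

Expanding the symmetrization shows that $|\operatorname{Sym}(T_k\otimes T_l)|^2$ equals $N_kN_l/\binom{k+l}k$ plus a fixed combination of the squared norms of the contractions of $T_k$ with $T_l$. So these constraints enforce
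$$v_\alpha w=v_{\alpha-e_i}\,y_i. \tag{10}$$

Let $D$ be the largest order used. Let $A_i$ be $T_{2i}$ flattened into a symmetric square matrix. The remaining constraints are
$$A_i^2=T_0A_i\quad(1\le i\le t),\qquad\sum_{|\alpha|=\delta}p_\alpha v_\alpha=0,\qquad|T|^2=Ww,$$
where $W=(D+1)4^D$.

Every constraint is homogeneous and quadratic in $T$. Let $Q$ be the sum of the squared norms of their residuals. It is a rational network polynomial with four vertices and no loops. Put $v_*=v_{(\delta+1)e_0}$ and
$$F=C_*Q-v_*^2,$$
where the integer $C_*$ is chosen below.

**If $p$ has a zero $(n_1,\dots,n_t)$.** Take orthonormal vectors $f_1,f_2,\dots$, and set $T_0=1$ and $T_{2i}=\sum_{l\le n_i}f_l^{\otimes2i}$. Then $A_i$ is a projection and $y_i=n_i$.

Prescribe $v_\alpha=y^\alpha/w^{|\alpha|-1}$, which is at most $w$. In the block of $\alpha$, split $f_1,\dots,f_{2j+3}$ into groups of sizes $j$ and $j+3$. Let $T_j$ and $T_{j+3}$ be nonnegative multiples of the symmetrized products of the two groups, with the prescribed norms. Define $T_{j+1}$ and $T_{j+2}$ in the same way from groups of sizes $j+1$ and $j+2$.

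The required contractions vanish. The two symmetrized products are nonnegative multiples of one tensor. Their norms agree by (10), so they are equal. Every $N_k$ chosen so far is at most $4^Dw$, so we can choose the unused vector $T_1$ to make $|T|^2=Ww$. Then $Q=0$ and $v_*=w^{-\delta}>0$. Hence $F<0$, whatever $C_*$ is.

**If $p$ has no zero.** Normalize $|T|=1$ and put $\eta=Q^{1/2}$. We show that $v_*\le C\eta$. All constants here come from coefficient bounds on explicit polynomials and are computable from $p$.

Since $v_*\le1$, we may assume $\eta\le\frac12$. Then $1/(2W)\le w\le1$, and (10) holds with error at most $C\eta$. Induction on $|\alpha|$ gives
$$\big|v_\alpha-y^\alpha/w^{|\alpha|-1}\big|\le C\eta.$$
It follows that $|\tilde p(y)|\le C\eta$ and $v_*\le C(y_0^{\delta+1}+\eta)$.

It remains to show that $y_0^{\delta+1}\le C\eta$. This is clear if $\sqrt{y_0}\le\eta$. Otherwise, (9) gives integers $n_i\ge0$ with $|y_i-n_iy_0|\le C\eta/\sqrt{y_0}$. Since $|p(n_1,\dots,n_t)|\ge1$,
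$$y_0^\delta\le|\tilde p(y_0,n_1y_0,\dots,n_ty_0)|\le C\eta/\sqrt{y_0}.$$
As $y_0\le1$, the claim follows.

Thus $v_*^2\le C^2Q$ in every dimension. Choosing an integer $C_*\ge C^2$ makes $F$ nonnegative. ∎
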